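# Exact Minimax Estimation of a Factorizable Density with Vanishing Factors using Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models are known to estimate a product of $d$-variate $\beta$-Hölder factors at the rate $n^{-\beta/(2\beta+d)}$ in total variation, up to powers of $\log n$. The known results require the density to be bounded away from zero and the network to be tuned to $\beta/d$. We remove the lower bound, the logarithms and the tuning simultaneously. Our estimator minimizes a penalized denoising score matching loss over sparse ReLU networks. It then applies an accept–reject step to the reverse diffusion, with acceptance probability at least $1/2$. For densities bounded below, this step is unnecessary. For densities with zeros, it can be avoided at a cost of less than one factor of $\log n$ by training the network at a positive temperature. We also show that, once zeros are allowed, no estimator satisfies the score error bound on which the earlier proofs rest.

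**Keywords:** adaptive estimation, diffusion model, factorizable density, minimax optimality, oracle inequality, sparse neural network

## 1. Introduction

Let $X^1,\dots,X^n$ be independent draws from an unknown density $p_0$ on $[-1,1]^D$. A diffusion model estimates $p_0$ implicitly: it learns the score functions of noisy versions of the data and inserts them into a reverse-time stochastic differential equation (SDE; Song et al., 2021b). We study such estimators when

$$p_0(x)=\prod_{I\in\mathcal I}g_I(x_I),\qquad \max_{I\in\mathcal I}|I|\le d, \tag{1}$$

where the collection $\mathcal I$ and the $\beta$-Hölder factors $g_I$ are unknown. The minimax rate in total variation is

$$\epsilon_n=n^{-\beta/(2\beta+d)}.$$

It is attained by the minimum distance method of Yatracos (1985), applied to a net of the model. The question is whether score matching over a generic class of networks attains it too.

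Kwon et al. (2026) proved that a diffusion model with sparse weight-sharing networks has risk $O(\epsilon_n\{(\log n)^{2D+2\beta+1}+(\log n)^{10}\})$. They assume that $p_0$ is bounded below and infinitely smooth near the boundary, and their architecture depends on $\beta/d$. Fan et al. (2025) removed the boundary condition and used fully connected networks. The lower bound, the logarithms and the tuning remain in their result.

Partial progress has been made in the unstructured case $d=D$. Dou et al. (2024) obtained the exact rate with explicit score estimators, for densities bounded below. Zhang et al. (2024), Fu and Lee (2025) and Gao and Jiao (2026) dispense with the lower bound when $\beta\le2$, up to logarithms. For $\beta>2$, Gao and Jiao (2026) assume it again. Kwon et al. (2026) regard vanishing densities as the more natural setting, and remark that the known ways of treating them do not seem to carry over to (1).

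This paper assumes nothing beyond (1) and the smoothness of the factors, and covers every $\beta>0$.

| Result | Lower bound needed | Tuned to $\beta/d$ | Risk divided by $\epsilon_n$ | Sampler |
|---|---|---|---|---|
| Kwon et al. (2026) | yes | yes | polylog $n$ | reverse SDE |
| Fan et al. (2025) | yes | yes | polylog $n$ | reverse SDE |
| Theorem 1(a) | no | no | $O(1)$ | reverse SDE, accept–reject |
| Theorem 1(b) | yes | no | $O(1)$ | reverse SDE |
| Theorem 2 | no | no | $O((\log n)^{2\beta/(2\beta+d)})$ | reverse SDE |

Removing the lower bound requires a different argument. The earlier proofs bound the total variation by the root of the integrated squared score error. When factors may vanish, that root is at least of order $n^{-\beta/(2\beta+2d)}$ in the worst case, whatever the estimator (Proposition 4).

Sections 2–4 describe the diffusion, the networks and the model. Section 5 defines the estimators and states the main results. Section 6 gives the lower bound for the score error, and Section 7 discusses limitations. The proofs are in the Appendix.

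### 1.1 Notations and Definitions

Put $\mathcal X=[-1,1]^D$ and let $|\cdot|$ be the Euclidean norm. Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. The ball $\mathcal H^{\beta,K}$ consists of the functions for which the sup norms of the derivatives up to order $\lfloor\beta\rfloor$ and the $(\beta-\lfloor\beta\rfloor)$-Hölder seminorms of the top derivatives sum to at most $K$.

The standard Gaussian measure on $\mathbb R^D$ is $\gamma$, its density is $\phi$, and $Z\sim\gamma$. We write $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$, so that $H^2\le d_{\rm TV}\le\sqrt2H$ and $2H^2\le{\rm KL}$.

Constants $c,C,n_0$ may change from line to line. They depend only on $(\beta,D,K)$, and on $\tau_1$ where assumption (L) below is imposed. We always assume $n\ge n_0$.

## 2. Diffusion Models

The forward process is $dX_t=-X_t\,dt+\sqrt2\,dB_t$ with $X_0\sim p_0$. Other noise schedules reduce to this one by a time change, if the loss is weighted accordingly. With $\mu_t=e^{-t}$ and $\sigma_t^2=1-\mu_t^2$, we may write $X_t=\mu_tX_0+\sigma_tZ$. Its density is $p_t$, and its score is $f_0(x,t)=\nabla\log p_t(x)$.

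We work relative to $\gamma$. Define

$$U_tg(x)=\mathbb E\,g(\mu_tx+\sigma_tZ),\qquad \rho_t=p_t/\phi=U_t\rho_0,\qquad u_0=\sigma_t\nabla\log\rho_t=\sigma_t(f_0+x).$$

Fix

$$\underline T=n^{-2},\qquad \overline T=\log n,\qquad F=1+4\sqrt{\log n},\qquad \Lambda=\int_{\underline T}^{\overline T}\sigma_t^{-2}\,dt\le2\log n .$$

Double integrals are over $\mathcal D=\mathbb R^D\times[\underline T,\overline T]$ unless a subset is indicated. On $\mathcal D$ we have $\sigma_t\ge1/n$. For a vector $z$, let $\bar z$ be its coordinatewise clipping to $[-F,F]^D$.

A function $u:\mathcal D\to\mathbb R^D$ defines the score model

$$f_u(x,t)=-x+v_u(x,t),\qquad v_u=\bar u/\sigma_t .$$

Its denoising loss (Vincent, 2011) is

$$\ell_u(x)=\int_{\underline T}^{\overline T}\mathbb E\,\big|f_u(\mu_tx+\sigma_tZ,t)+Z/\sigma_t\big|^2\,dt .$$

The score error on $A\subseteq\mathcal D$ is $\mathcal E_A(f)=\iint_A|f-f_0|^2p_t\,dx\,dt$, and $\mathcal E=\mathcal E_{\mathcal D}$.

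For a score $f=-x+v$ with $v$ bounded, the reverse SDE is

$$dY_\tau=\{-Y_\tau+2v(Y_\tau,\overline T-\tau)\}\,d\tau+\sqrt2\,dB_\tau,\qquad Y_0\sim\gamma . \tag{2}$$

It runs until $T_*=\overline T-\underline T$ and returns $Y_{T_*}$. Along the path one can accumulate the weight

$$\mathcal Z(v)=\exp\Big(\sqrt2\int v\cdot dB+\int|v|^2\,d\tau\Big). \tag{3}$$

Here and below, path integrals run over $[0,T_*]$, with integrands evaluated at $(Y_\tau,\overline T-\tau)$.

## 3. Sparse Neural Networks

A *network* of size $s\ge D$ starts from the inputs $(z_1,\dots,z_{D+2})=(x,t,1)$ and computes $s$ further units in order:

$$z_k=\psi_k(a_kz_{i_k}+a_k'z_{j_k}),\qquad i_k,j_k<k,\qquad a_k,a_k'\in\{0,\pm\tfrac12,\pm1\}.$$

Each $\psi_k$ is the ReLU or the identity. The last $D$ units form the output $u(x,t)$.

These are sparse ReLU networks with skip connections and no weight sharing. Every ReLU network with dyadic rational weights can be rewritten in this form. Similar finite weight sets were used for regression by Beknazaryan (2021).

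Let $\mathcal U$ be the countable set of all networks, with different descriptions counted as different networks. Write $s(u)$ for the size and put

$${\rm pen}(u)=2s(u)\log\{40s(u)\}.$$

There are at most $\{50(s+D+2)^2\}^s\le(800s^2)^s$ networks of size $s$. Hence

$$\sum_{u:\,s(u)=s}e^{-{\rm pen}(u)}\le2^{-s},\qquad \sum_{u\in\mathcal U}e^{-{\rm pen}(u)}\le1. \tag{4}$$

## 4. Factorizable Densities

Model (1) includes Bayesian networks with at most $d-1$ parents per vertex, and Gibbs distributions with cliques of size at most $d$. Zeros arise naturally in both.

If a vertex is a function of its parents plus noise of small support, its conditional density vanishes outside a band whose position is unknown. A hard-core interaction such as $g_{\{i,j\}}=(|x_i-x_j|-r)_+^\beta$ vanishes on a neighborhood of a diagonal. We impose no condition on the zero set, or on how fast $p_0$ decays near it.

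## 5. Main Results

### 5.1 Assumptions

**(S)** The density $p_0$ vanishes outside $\mathcal X$ and satisfies (1) on $\mathcal X$. Here $\mathcal I$ is a collection of nonempty subsets of $\{1,\dots,D\}$, and $g_I\in\mathcal H^{\beta,K}([-1,1]^{|I|})$ for each $I$.

The next condition is used only in Theorem 1(b) and the corresponding case of Theorem 3.

**(L)** $p_0\ge\tau_1>0$ on $\mathcal X$.

### 5.2 Convergence Rate

For $\lambda\in\{0,1\}$, let

$$\widehat u_\lambda\in\operatorname*{argmin}_{u\in\mathcal U}\Big\{\frac1n\sum_{i=1}^n\ell_u(X^i)+\lambda\iint|v_u|^2\,d\gamma\,dt+\frac{8\,{\rm pen}(u)}n\Big\}. \tag{5}$$

A minimizer exists because only finitely many networks have penalty below a given level. Ties are broken by a fixed enumeration.

- For $\lambda=0$, let $\widehat p^{(0)}$ be the output density of (2) with $v=v_{\widehat u_0}$. This is the usual diffusion estimator with a penalty on network size.
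- For $\lambda=1$, run (2) with $v=v_{\widehat u_1}$ and accept the output with probability $\big(1-\frac1{2\mathcal Z(v)}\big)_+$. Restart upon rejection. Let $\widehat p^{(1)}$ be the density of the accepted output.

Neither estimator uses $\beta,d,K,\tau_1$ or $\mathcal I$.

**Theorem 1.** *Suppose that (S) holds.*

*(a) Each run is accepted with probability at least $1/2$, and*

$$\mathbb E\,d_{\rm TV}(p_0,\widehat p^{(1)})\le C\,n^{-\beta/(2\beta+d)} .$$

*(b) If (L) also holds, then*

$$\mathbb E\,d_{\rm TV}(p_0,\widehat p^{(0)})\le C\,n^{-\beta/(2\beta+d)},\qquad \{\mathbb E\,\mathcal E(f_{\widehat u_0})\}^{1/2}\le C\,n^{-\beta/(2\beta+d)}\log n .$$

*In each case the selected network satisfies $\mathbb E\,{\rm pen}(\widehat u_\lambda)\le Cn^{d/(2\beta+d)}$.*

The total variation bounds are optimal up to the constant. Indeed, for $K\ge1$ and $\tau_1<2^{-D}$, the model contains all small $\beta$-Hölder perturbations of the uniform density in $d$ coordinates. The classical lower bound $c\epsilon_n$ therefore applies (Giné and Nickl, 2016). Part (b) sharpens both bounds in the main theorem of Kwon et al. (2026), without their boundary condition.

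The proof views the denoising loss as an averaged log-likelihood of paths, as in Song et al. (2021a) and Huang et al. (2021). The argument of Barron and Cover (1991) then gives a Hellinger oracle inequality that does not involve the range of the loss. This removes one source of logarithms.

The quadratic term in (5) changes the target to $(p_0+\phi)/2$, and the accept–reject step subtracts the Gaussian component on path space. Adding and then subtracting a known density is a device from Yang and Barron (1999). Here the weight (3) lets us carry it out without evaluating any density.

Our second result keeps the sampler (2) unchanged. Attach to each observation an independent time $t_i$ with density $\sigma_t^{-2}/\Lambda$ on $[\underline T,\overline T]$ and an independent $Z_i\sim\gamma$. Put

$$x_i=\mu_{t_i}X^i+\sigma_{t_i}Z_i,\qquad \omega_i=(x_i,t_i),\qquad \xi_i=\sigma_{t_i}x_i-Z_i .$$

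Draw one network $\widetilde u$ from the Gibbs distribution

$$\Pi(u)\propto\exp\Big\{-{\rm pen}(u)-\eta\sum_{i=1}^n|\bar u(\omega_i)-\bar\xi_i|^2\Big\},\qquad \eta=\frac1{32DF^2}. \tag{6}$$

With probability $1-O(n^{-7})$ no $\xi_i$ is clipped. The sum in (6) is then the usual noise prediction loss $\sum_i|\sigma_{t_i}f_u(\omega_i)+Z_i|^2$. Let $\widetilde p$ be the output density of (2) with $v=v_{\widetilde u}$.

**Theorem 2.** *Under (S) alone,*

$$\mathbb E\,d_{\rm TV}(p_0,\widetilde p)\le C\Big(\frac{\log^2n}{n}\Big)^{\beta/(2\beta+d)} .$$

Global oracle inequalities for Gibbs estimators are standard (Catoni, 2007; Steffen and Trabs, 2022), but by Proposition 4 they cannot suffice here. We prove a local one. On each region $\{\rho_t\ge a\}$, the network $\widetilde u$ pays only for the complexity of that region.

Guarantees of this type are known for aggregation of specialists (Freund et al., 1997). Here a single network has one, because any network can be overwritten on such a region at an additive cost in size. We then sum over dyadic values of $a$, using that the true reverse path leaves the region with probability at most $a$.

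### 5.3 Approximation Theory

**Theorem 3.** *Assume (S), and let $n^{-2}\le h\le n^{-1/(4\beta+2d)}$.*

*(a) Let $\lambda=1$, or let $\lambda=0$ and assume (L). Some network $u$ with $s(u)\le Ch^{-d}/\log n$ satisfies*

$$\iint|v_u-\nabla\log(\lambda+\rho_t)|^2(\lambda+\rho_t)\,d\gamma\,dt\le C(h^{2\beta}+n^{-1}).$$

*(b) There is a constant $C_0$ such that the following holds whenever $n^{-1/2}\vee C_0h^\beta\le a\le1$. There are disjoint Borel sets $A,A_0\subseteq\mathcal D$ and a function $u^*:A\to[-F,F]^D$ with*

$$\{\rho_t\ge a\}\subseteq A\cup A_0,\qquad \iint_{A_0}p_t\le Cn^{-10},\qquad \iint_A\frac{|u^*-u_0|^2}{\sigma_t^2}\,p_t\le C\Big(\frac{h^{2\beta}}a+\frac1n\Big).$$

*Moreover, there are an integer $1\le s^*\le Ch^{-d}/\log n$ and an injection $\Phi:\mathcal U\to\mathcal U$ such that, for every $u$,*

$$s(\Phi u)=s(u)+s^*,\qquad \overline{\Phi u}=u^*\ \text{ on }A,\qquad \overline{\Phi u}=\bar u\ \text{ outside }A\cup A_0 .$$

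The factor $1/\log n$ in the size cancels the logarithm in the penalty. To obtain it, we encode the factors with $O(h^{-d})$ bits that can be decoded locally, and store them by the circuit construction of Lupanov (1958). This handles small noise levels.

At larger noise levels we expand the product (1) in Taylor remainders, in the spirit of the decomposition of Fan et al. (2025). Each term that is not negligible splits into pieces with few enough variables to be tabulated.

## 6. Sub-Optimality of the Global Score Error Bound

Assumption (L) cannot be dropped from the score bound in Theorem 1(b), nor from that of Kwon et al. (2026).

**Proposition 4.** *If $K$ is large enough in terms of $(\beta,D)$, then*

$$\inf_{\widehat f}\ \sup_{p_0\text{ satisfying (S)}}\mathbb E\,\mathcal E(\widehat f)^{1/2}\ge c\,n^{-\beta/(2\beta+2d)},$$

*where the infimum is over all estimators of the score.*

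This reflects the slow Hellinger rate for smooth densities with zeros, a phenomenon noted by Birgé (1986). The hard instances place bumps of very small mass in an otherwise empty region. Such bumps dominate the score error but contribute little to the total variation.

## 7. Discussion

Diffusion models with sparse ReLU networks attain the exact minimax rate for factorizable densities, adaptively and with no positivity assumption.

For densities with zeros, each of our estimators departs from the plain method. Theorem 1(a) adds a quadratic penalty and an accept–reject step, while Theorem 2 replaces minimization by a Gibbs draw. We do not know whether the plain minimizer $\widehat u_0$ with the plain sampler is optimal in that case, or whether the logarithm in Theorem 2 is needed.

As in Kwon et al. (2026) and Fan et al. (2025), $D$ is fixed, the SDE is solved exactly, and the computational cost of training is not addressed.

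## References

- Arora, S. and Barak, B. (2009). *Computational Complexity: A Modern Approach*. Cambridge University Press.
- Barron, A. and Cover, T. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37.
- Bartlett, P., Maiorov, V. and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comput.* 10.
- Beknazaryan, A. (2021). Function approximation by deep neural networks with parameters $\{0,\pm\frac12,\pm1,2\}$. arXiv:2103.08659.
- Birgé, L. (1986). On estimating a density using Hellinger distance and some other strange facts. *Probab. Theory Related Fields* 71.
- Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS.
- Dou, Z., Kotekal, S., Xu, Z. and Zhou, H. (2024). From optimal score matching to optimal sampling. Preprint.
- Fan, J., Gu, Y. and Li, X. (2025). Optimal estimation of a factorizable density using diffusion models with ReLU neural networks. arXiv:2510.03994.
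- Freund, Y., Schapire, R., Singer, Y. and Warmuth, M. (1997). Using and combining predictors that specialize. *STOC*.
- Fu, G. and Lee, W. S. (2025). Approximation and generalization abilities of score-based neural network generative models for sub-Gaussian distributions. Preprint.
- Gao, Y. and Jiao, Y. (2026). Local analyticity and optimal statistical rates for diffusion models. arXiv:2612.10145.
- Giné, E. and Nickl, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press.
- Huang, C.-W., Lim, J. H. and Courville, A. (2021). A variational perspective on diffusion-based generative models and score matching. *NeurIPS*.
- Kabanov, Y., Liptser, R. and Shiryaev, A. (1986). On the variation distance for probability measures defined on a filtered space. *Probab. Theory Related Fields* 71.
- Kwon, H. K., Kim, D., Ohn, I. and Chae, M. (2026). Nonparametric estimation of a factorizable density using diffusion models. *J. Mach. Learn. Res.* 27. arXiv:2501.01783.
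- Lupanov, O. (1958). A method of circuit synthesis. *Izv. VUZ Radiofizika* 1.
- Song, Y., Durkan, C., Murray, I. and Ermon, S. (2021a). Maximum likelihood training of score-based diffusion models. *NeurIPS*.
- Song, Y., Sohl-Dickstein, J., Kingma, D., Kumar, A., Ermon, S. and Poole, B. (2021b). Score-based generative modeling through stochastic differential equations. *ICLR*.
- Steffen, M. and Trabs, M. (2022). A PAC-Bayes oracle inequality for sparse neural networks. arXiv:2204.12392.
- Vincent, P. (2011). A connection between score matching and denoising autoencoders. *Neural Comput.* 23.
- Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.
- Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.
- Zhang, K., Yin, H., Liang, F. and Liu, J. (2024). Minimax optimality of score-based diffusion models: beyond the density lower bound assumptions. *ICML*.

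## Appendix A. Auxiliary Lemmas

Assumption (S) is in force throughout. It implies that $\rho_0$ is $(\beta\wedge1)$-Hölder on $\mathcal X$ and that $0\le\rho_t\le C$. Gaussian integration by parts gives $\sigma_t|\nabla U_tg|\le\|g\|_\infty$ for bounded $g$.

### A.1 Bounds Regarding $p_t$

**Lemma 5.** *(a) $d_{\rm TV}(p_0,p_{\underline T})\le Cn^{-(\beta\wedge1)}$ and ${\rm KL}(p_{\overline T},\phi)\le Cn^{-2}$.*

*(b) Let $t>0$, $X_t=\mu_tX_0+\sigma_tZ$ and $\xi=\sigma_tX_t-Z$. Then $\mathbb E[\xi\mid X_t]=u_0(X_t,t)$, and*

$$\Pr(\xi\ne\bar\xi)+\mathbb E|\xi-\bar\xi|^2+\mathbb E|(u_0-\bar u_0)(X_t,t)|^2\le Cn^{-8}.$$

*Proof.* (a) Take $X\sim\gamma$ and $X'=\mu_tX+\sigma_tZ$. The pair is exchangeable, and $2d_{\rm TV}(p_0,p_t)\le\mathbb E|\rho_0(X')-\rho_0(X)|$. If $X\in\mathcal X$, then $\|X'-X\|_\infty\le\sigma_t(1+\|Z\|_\infty)$. So the event that both points lie in $\mathcal X$ contributes at most $C\sigma_t^{\beta\wedge1}$. The event that exactly one does has probability at most $C\sigma_t$. Now use $\sigma_{\underline T}\le\sqrt2/n$.

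The second claim follows from convexity of KL and the formula for two Gaussians, since $\mu_{\overline T}=1/n$.

(b) The identity is Tweedie's formula. Since $\xi=\sigma_t\mu_tX_0-\mu_t^2Z$, we have $\|\xi\|_\infty\le1+\|Z\|_\infty$, and Gaussian tails bound the first two terms. The third is at most the second by Jensen's inequality, because $z\mapsto|z-\bar z|^2$ is convex. ∎

The next lemma is the standard dissipation of $\chi^2$-divergence. Gao and Jiao (2026) use its relative entropy analogue to compare scores.

**Lemma 6.** *Let $g,e$ be bounded measurable functions with $\inf g>0$, and let $a>0$. Then*

$$\iint|\nabla U_te|^2d\gamma\,dt\le\tfrac12\|e\|_\infty^2,\qquad \iint\frac{|\nabla\rho_t|^2}{(a+\rho_t)^3}\,d\gamma\,dt\le\frac1{2a}. \tag{7}$$

*If $|e|\le g/2$, then also*

$$\iint|\nabla\log U_t(g+e)-\nabla\log U_tg|^2\,U_tg\,d\gamma\,dt\le2\int\frac{e^2}g\,d\gamma. \tag{8}$$

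*Proof.* Put $w_t=U_te/U_tg$. For $t>0$ all functions involved are smooth with bounded derivatives. Integration by parts against $\gamma$ gives

$$\frac d{dt}\int w_t^2\,U_tg\,d\gamma=-2\int\nabla w_t\cdot(\nabla U_te-w_t\nabla U_tg)\,d\gamma=-2\int|\nabla w_t|^2U_tg\,d\gamma .$$

By Cauchy–Schwarz, $w_t^2U_tg\le U_t(e^2/g)$. Therefore

$$\iint|\nabla w_t|^2U_tg\,d\gamma\,dt\le\frac12\int\frac{e^2}g\,d\gamma .$$

The choices $g=1$ and $(g,e)=(a+\rho_0,1)$ give (7). For (8), use $|\nabla\log(1+w_t)|\le2|\nabla w_t|$. ∎

### A.2 Path Measures

Let $\mathbb Q_v$ be the law of the path (2), and let $\mathbb Q=\mathbb Q_0$ be the stationary law. Define $W$ on path space by $\sqrt2\,dW=dY+Y\,d\tau$. It is a Brownian motion under $\mathbb Q$. By Girsanov's theorem, for bounded $v$,

$$\frac{d\mathbb Q_v}{d\mathbb Q}=\exp\Big(\sqrt2\int v\cdot dW-\int|v|^2d\tau\Big)=\mathcal Z(v).$$

This agrees with (3), because $dW=dB+\sqrt2v\,d\tau$ under $\mathbb Q_v$. We use the middle expression to define $\mathcal Z(v)$ for unbounded continuous $v$ as well.

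Let $\mathbb P$ be the law of $(X_{\overline T-\tau})_{\tau\le T_*}$, and let $\mathbb P^x$ be its law given $X_0=x$. Put $\mathbb P_\lambda=(\mathbb P+\lambda\mathbb Q)/(1+\lambda)$.

**Lemma 7.** *Let $\mathbb P'$ be $\mathbb P^x$ or $\mathbb P_\lambda$, and let $g_t$ be the $\gamma$-density of the corresponding forward process at time $t$.*

*(a) The density process of $\mathbb P'$ with respect to $\mathbb Q$ is $g_{\overline T-\tau}(Y_\tau)$. Under $\mathbb P'$, the process $B'$ given by $dB'=dW-\sqrt2\,\nabla\log g\,d\tau$ is a Brownian motion.*

*(b) For bounded $v$, put $M=\sqrt2\int(v-\nabla\log g)\cdot dB'$ and $V=\int|v-\nabla\log g|^2d\tau$. Then*

$$\frac{d\mathbb Q_v}{d\mathbb P'}=\frac{e^{M-V}}{g_{\overline T}(Y_0)},\qquad {\rm KL}(\mathbb P',\mathbb Q_v)={\rm KL}(g_{\overline T}\gamma,\gamma)+\mathbb E_{\mathbb P'}V .$$

*Proof.* The stationary process is reversible, so $d\mathbb P'/d\mathbb Q=g_{\underline T}(Y_{T_*})$. The Markov property gives the density process. The function $g$ is smooth and positive and solves $\partial_tg=\Delta g-x\cdot\nabla g$. Itô's formula therefore gives $g_{\underline T}(Y_{T_*})=g_{\overline T}(Y_0)\mathcal Z(\nabla\log g)$, and Girsanov's theorem proves (a).

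Dividing the two densities gives the first formula in (b). In each case $\mathbb E_{\mathbb P'}V<\infty$, so $M$ has mean zero, and the second formula follows. ∎

### A.3 Basic Results for Circuits and Networks

Circuits use NOT gates and two-input AND and OR gates. We rely on two known facts.

- **(C1)** Every Boolean function of $m\ge1$ bits has a circuit with $O(2^m/m)$ gates (Lupanov, 1958).
- **(C2)** A map computable in polynomial time has circuits of size polynomial in the input length (Arora and Barak, 2009, Theorem 6.6).

A network simulates a gate with $O(1)$ units, since NOT is $1-z$ and AND is $(z+z'-1)_+$. It recovers a signed number from $m$ binary digits with $O(m)$ units, as the difference of its positive and negative parts. The converse direction is the familiar bit extraction (Bartlett et al., 1998).

**Lemma 8.** *A network with $O(m^2)$ units computes the first $m$ binary digits of every $z\in[0,1)$ outside a set of Lebesgue measure at most $2^{1-m}$.*

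*Proof.* Let $y=2^{2m}(z-\frac12)$, computed by repeated doubling, and put $\chi(z)=y_+-(y-1)_+$. This equals the first digit unless $0\le z-\frac12<2^{-2m}$. Iterate $z\leftarrow2z-\chi(z)$. All $m$ digits are correct unless $z$ is within $2^{-2m}$ of a multiple of $2^{-m}$. ∎

## Appendix B. Proofs for the Approximation Theory

Let $h$ be as in Theorem 3, and put

$$b=\lceil\log_2n\rceil,\qquad J=\lceil\log_2(1/h)\rceil,\qquad J_0=J-\lceil(3D+5)\log_2b\rceil .$$

Then $J\asymp J_0\asymp b$. Call a computation *cheap* if it takes time $b^{O(1)}$, given $b^{O(1)}$ hard-wired bits. Since $h^{-d}\ge n^c$, (C2) shows that a cheap computation needs $o(h^{-d}/b)$ gates.

A *cell of level $j$* is one of the cubes of side $2^{1-j}$ that partition $\mathcal X$, or $[-1,1]^I$. On a cell $\mathsf c$ with lower corner $y_{\mathsf c}$, we use the local coordinate $\zeta$ in the unit cube given by $y=y_{\mathsf c}+2^{1-j}\zeta$.

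### B.1 Cell Moments

**Lemma 9.** *There are functions $q_0,\dots,q_{J_0}$ on $\mathcal X$ with $\sum_j\|q_j-p_0\|_\infty^2\le Ch^{2\beta}$, and a circuit of size at most $Ch^{-d}/b$, with the following property. Given $j\le2b$ and a cell $\mathsf c$ of level $j$, the circuit returns all the moments*

$$\int_{[0,1]^D}q_{j\wedge J_0}(y_{\mathsf c}+2^{1-j}\zeta)\,\zeta^k\,d\zeta,\qquad k\in\{0,\dots,b^3\}^D,$$

*each with error at most $2^{-b^3}$.*

*Proof.* For a level-$j$ cell $\mathsf c$ of $[-1,1]^I$, let $T_{I,\mathsf c}$ be the Taylor polynomial of $g_I$ of degree $\lfloor\beta\rfloor$ at the corner. Its coefficients in $\zeta$ are bounded by $C$, and $|g_I-T_{I,\mathsf c}|\le C2^{-j\beta}$ on $\mathsf c$.

*Levels $j\ge J_0$.* We define polynomials $\pi_{I,\mathsf c}$ recursively, for cells of levels $l=0,\dots,J$. Let $\pi'$ be the polynomial of the parent cell, with $\pi'=0$ at level zero. Write $T_{I,\mathsf c}-\pi'$ in the local coordinate of $\mathsf c$, and round each coefficient to a multiple of $2^{-\lceil l\beta\rceil}$. Add the result to $\pi'$ to obtain $\pi_{I,\mathsf c}$.

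Whatever $\pi'$ is, this gives $|\pi_{I,\mathsf c}-g_I|\le C2^{-l\beta}$ on $\mathsf c$, so errors do not accumulate. Applying this bound to the parent gives $|T_{I,\mathsf c}-\pi'|\le C2^{-l\beta}$ on $\mathsf c$. By equivalence of norms on polynomials of fixed degree, the integer multipliers produced by rounding are bounded by $C$. Thus each cell contributes $O(1)$ bits.

Let $\tilde g_I=\pi_{I,\mathsf c}$ on each cell of level $J$, and put $q_{J_0}=\prod_I\tilde g_I$. Then $\|q_{J_0}-p_0\|_\infty\le Ch^\beta$.

On a cell of level $J_0$, the function $\tilde g_I$ is determined by the bits of that cell, its ancestors, and its descendants down to level $J$. Their number is $O(J+2^{(J-J_0)d})=O(2^{(J-J_0)d})$. Each is a Boolean function of the at most $J_0d$ bits that address the cell. By (C1), all of them are produced with at most

$$C\,2^{(J-J_0)d}\,\frac{2^{J_0d}}{J_0d}\le\frac{Ch^{-d}}b$$

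gates.

A queried cell of level $j\ge J_0$ lies in a single cell of level $J_0$, so one lookup per factor suffices. On the queried cell, $q_{J_0}$ has at most $2^{(J-J_0)D}=b^{O(1)}$ polynomial pieces. Their degrees are bounded and their coefficients are dyadic with $O(b)$ digits. Decoding and exact integration are therefore cheap.

*Levels $j<J_0$.* On a cell $\mathsf c$ of $\mathcal X$, let $T_I$ be the Taylor polynomial for the projection of $\mathsf c$ onto the coordinates $I$, and put $\Delta_I=g_I-T_I$. Define

$$q_j=\sum_{S\subseteq\mathcal I:\ j|S|\le(1+\frac1{4d})J}\ \prod_{I\in S}\Delta_I\prod_{I\notin S}T_I\qquad\text{on }\mathsf c .$$

The sum over all $S$ equals $p_0$, and the term indexed by $S$ is $O(2^{-j\beta|S|})$. Hence $\|q_j-p_0\|_\infty\le Ch^{\beta(1+1/(4d))}$. The squares of these $O(b)$ errors sum to at most $Ch^{2\beta}$.

Split each retained $S$ into connected components, two index sets being adjacent when they intersect. Different components involve disjoint variables. Expand $\prod_{I\notin S}T_I$ into monomials and apply Fubini's theorem. Each required moment becomes a sum of $O(1)$ products of $O(1)$ bounded numbers, of three kinds:

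- reciprocals of integers;
- Taylor coefficients;
- integrals $\int\zeta^k\prod_{I\in S'}\Delta_I\,d\zeta$ over the variables of a component $S'$, with $\|k\|_\infty\le b^3+C$.

We tabulate the last two kinds with $2b^3$ fractional digits. If $S'$ involves $r$ variables, its integrals depend on only $jr$ address bits of $\mathsf c$. For $|S'|=1$, and for Taylor coefficients, the number of addresses is at most $2^{J_0d}\le2^{Jd}b^{-3D-5}$. For $|S'|=m\ge2$, connectedness gives $r\le md-(m-1)\le m(d-\frac12)$. Consequently

$$jr\le\Big(d-\frac12\Big)\Big(1+\frac1{4d}\Big)J\le\Big(d-\frac14\Big)J,$$

and the same bound on the number of addresses holds for large $n$.

Over all levels, multi-indices and digits, there are $O(b^{3D+4})$ Boolean functions to tabulate. By (C1) their total cost is $O(2^{Jd}/b)$. Selecting the level and combining the entries is cheap. ∎

### B.2 The Diffused Density and Its Gradient

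**Proposition 10.** *There exist*

- *a Borel set $A_0\subseteq\mathcal D$ with $\iint_{A_0}d\gamma\,dt\le n^{-10}$,*
- *a Borel partition $\mathcal T_0,\dots,\mathcal T_{J_0}$ of $[\underline T,\overline T]$,*
- *functions $e_0,\dots,e_{J_0}$ vanishing outside $\mathcal X$, with $\sum_j\|e_j\|_\infty^2\le Ch^{2\beta}$,*

*and a network of size at most $Ch^{-d}/b$ with the following property. For $(x,t)\notin A_0$ with $t\in\mathcal T_j$, a fixed set of $O(b)$ units holds the signs and binary digits of $R\in\mathbb R$ and $G\in\mathbb R^D$ such that*

$$|R-U_t(\rho_0+e_j)(x)|+|G-\sigma_t\nabla U_t(\rho_0+e_j)(x)|\le n^{-10}.$$

*Proof.* Put $e_j=(q_j-p_0)/\phi$ on $\mathcal X$. The pair to be computed is $\int_{\mathcal X}q_j(y)\mathsf k(y)\,dy$, where

$$\mathsf k(y)=\Big(1,\ \frac{\mu(y-\mu x)}\sigma\Big)\,\sigma^{-D}\exp\Big(\frac{|y|^2}2-\frac{|y-\mu x|^2}{2\sigma^2}\Big),\qquad(\mu,\sigma)=(\mu_t,\sigma_t).$$

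*Step 1: digitizing the input.* For $y\in\mathcal X$, $\|x\|_\infty\le2n$, $0\le\mu\le2$ and $(2n)^{-1}\le\sigma\le2$, the derivatives of $\mathsf k$ in $(x,\mu,\sigma)$ are at most $n^C$. The maps $t\mapsto\mu_t,\sigma_t$ are $n^C$-Lipschitz on $[\underline T/2,\overline T]$, and evaluating them to $O(b)$ digits is cheap.

Apply Lemma 8 to $(x_i+2^b)/2^{b+1}$ and $t/2^b$, with $m$ a large constant multiple of $b$. Let $A_0$ consist of the points where $\|x\|_\infty\ge n$ or some coordinate lies in the exceptional set of that lemma. Its measure is as claimed.

Outside $A_0$ we may replace $(x,\mu,\sigma)$ by the dyadic approximations computed from the truncated inputs. This changes the integral by at most $n^{-11}$. From now on $(x,\mu,\sigma)$ denote these dyadic values.

*Step 2: localizing.* Let $j\ge0$ be the largest integer with $2^{1-j}\ge\sigma b$, and let $j=0$ if there is none. Then $j\le2b$ and $2^{1-j}<2\sigma b$. The index $j$ depends only on the truncation of $t$. Let $\mathcal T_i$ be the set of times with $j\wedge J_0=i$.

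At most $4^D$ cells of level $j$ meet the box $\|y-\mu x\|_\infty\le\sigma b$. On the other cells $|\mathsf k|\le n^Ce^{-b^2/2}$, and we discard them.

*Step 3: reducing to moments.* On a retained cell, $\|y-\mu x\|_\infty\le3\sigma b$. So the exponent in $\mathsf k$ is a quadratic polynomial in $\zeta$ whose coefficients have absolute sum at most $C_1b^2$, for some integer constant $C_1\ge1$.

Truncate the exponential series at order $10C_1b^2$. This approximates $\mathsf k$ within $n^Ce^{-b^2}$ by a polynomial of degree $O(b^2)\le b^3$. Its coefficients are rational, cheap to compute, and have absolute sum at most $n^Ce^{C_1b^2}$.

Now use $4^D$ copies of the circuit of Lemma 9. The moment errors contribute at most $n^Ce^{C_1b^2}2^{-b^3}$. Thus all errors in Steps 2 and 3 are $o(n^{-11})$. The results are bounded by $C$, and we round them to $O(b)$ digits. Finally, simulate the circuit by a network. ∎

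### B.3 Proof of Theorem 3

**(a)** Put $a=\lambda\vee n^{-2}$ and $g=a+\rho_0$. In both cases $g\ge c$ on $\mathcal X$. Hence $|e_j|\le g/2$ and $\int e_j^2/g\,d\gamma\le C\|e_j\|_\infty^2$.

Extend the network of Proposition 10 by a cheap division, so that its output $u$ is within $n^{-10}$ of $G/(a+R)$ outside $A_0$. Since $U_t(g+e_j)\ge a/2$,

$$|u-\sigma_t\nabla\log U_t(g+e_j)|\le Cn^{-6}\qquad\text{for }(x,t)\notin A_0,\ t\in\mathcal T_j .$$

Write $w_a=\sigma_t\nabla\log(a+\rho_t)$ and $\|w\|^2=\iint|w|^2\sigma_t^{-2}(\lambda+\rho_t)\,d\gamma\,dt$. We must bound $\|\bar u-w_\lambda\|^2$.

Clipping is a contraction. Apply (8) on each $\mathcal T_j$, and bound the integrand crudely on $A_0$. This gives

$$\|\bar u-\bar w_a\|^2\le C\sum_j\|e_j\|_\infty^2+C\Lambda n^{-12}+CF^2n^{-8}\le C(h^{2\beta}+n^{-1}).$$

If $\lambda=1$, then $a=1$ and $|w_1|\le\|\rho_0\|_\infty\le F$. So $\bar w_a=w_\lambda$, and we are done.

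If $\lambda=0$, then $w_\lambda=u_0$ and $u_0-w_a=u_0\,a/(a+\rho_t)$. Therefore

$$|\bar w_a-u_0|\le|w_a-u_0|+|\bar u_0-u_0|\le\frac{\sqrt DFa}{a+\rho_t}+2|\bar u_0-u_0| .$$

Since $\rho_ta^2/(a+\rho_t)^2\le a=n^{-2}$, Lemma 5(b) gives $\|\bar w_a-u_0\|^2\le C\Lambda F^2n^{-2}\le C/n$.

**(b)** Choose $C_0$ so that $\|e_j\|_\infty\le a/8$ for all $j$. Then $|R-\rho_t|\le a/4$ outside $A_0$. Put $A=\{R\ge3a/4\}\setminus A_0$, so that

$$\{\rho_t\ge a\}\setminus A_0\subseteq A\subseteq\{\rho_t\ge a/2\}.$$

On $A$, let $w$ be $G/R$ rounded within $n^{-10}$, and put $u^*=\bar w$.

Let $(x,t)\in A$ with $t\in\mathcal T_j$, and write $\tilde\rho_t=\rho_t+U_te_j$. Then $\tilde\rho_t\ge\rho_t/2$ and $|w-\sigma_t\nabla\log\tilde\rho_t|\le Cn^{-9}$. Also

$$\rho_t\,|\nabla\log\tilde\rho_t-\nabla\log\rho_t|^2=\frac{\rho_t}{\tilde\rho_t^2}\Big|\nabla U_te_j-\frac{U_te_j}{\rho_t}\nabla\rho_t\Big|^2\le\frac{16}a|\nabla U_te_j|^2+216\|e_j\|_\infty^2\frac{|\nabla\rho_t|^2}{(a+\rho_t)^3},$$

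where we used $a+\rho_t\le3\rho_t$. Integrate with (7) and sum over $j$. The total is at most $Ch^{2\beta}/a$. The claimed error bound now follows from $|u^*-u_0|\le|w-u_0|+|\bar u_0-u_0|$ and Lemma 5(b).

To build $\Phi$, extend the network of Proposition 10 so that it produces two vectors $w^-$ and $w^+$. On $A$ both equal $w$. Outside $A\cup A_0$, every coordinate of $w^\pm$ equals $\pm\lceil F\rceil$.

Let $\Phi u$ consist of the units of $u$, then the units of this fixed network, then $O(D)$ units computing $\max\{w^-,\min(w^+,u)\}$ coordinatewise. It has the stated values and size. The map is injective because $u$ is recovered by deleting the last $s^*$ units. ∎

## Appendix C. Proofs for the Convergence Rate

### C.1 Proof of Theorem 1

**Proposition 11 (Oracle inequality on path space).** *Put $H_u=H(\mathbb P_\lambda,\mathbb Q_{v_u})$. For every $u^\circ\in\mathcal U$,*

$$\mathbb E\Big[H^2_{\widehat u_\lambda}+\frac{{\rm pen}(\widehat u_\lambda)}n\Big]\le\frac12{\rm KL}(\mathbb P_\lambda,\mathbb Q_{v_{u^\circ}})+\frac{4\,{\rm pen}(u^\circ)}n .$$

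*Proof.* Under $\mathbb P^x$, the field $\nabla\log g$ of Lemma 7 is $v^x(y,t)=y-(y-\mu_tx)/\sigma_t^2$. By definition, $\ell_u(x)=\mathbb E_{\mathbb P^x}\int|v_u-v^x|^2d\tau$. Lemma 7(a) gives

$$\mathbb E_{\mathbb P^x}\log\mathcal Z(v_u)=\mathbb E_{\mathbb P^x}\int(2v_u\cdot v^x-|v_u|^2)\,d\tau=\mathbb E_{\mathbb P^x}\int|v^x|^2d\tau-\ell_u(x).$$

Similarly, $\mathbb E_{\mathbb Q}\log\mathcal Z(v_u)=-\iint|v_u|^2d\gamma\,dt$.

Let $\mathbb K^x=(\mathbb P^x+\lambda\mathbb Q)/(1+\lambda)$, whose average over $x\sim p_0$ is $\mathbb P_\lambda$. Define

$$\nu_u(x)=\mathbb E_{\mathbb K^x}\log\frac{d\mathbb P_\lambda}{d\mathbb Q_{v_u}}=\frac{\ell_u(x)+\lambda\iint|v_u|^2d\gamma\,dt}{1+\lambda}+\kappa(x).$$

The function $\kappa$ does not depend on $u$. It is $p_0$-integrable because $d\mathbb P_\lambda/d\mathbb Q$ is bounded. Hence $\widehat u_\lambda$ minimizes

$$\Gamma(u)=\frac12\sum_{i=1}^n\nu_u(X^i)+\frac4{1+\lambda}{\rm pen}(u).$$

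We have $\mathbb E\,\nu_u(X^1)={\rm KL}(\mathbb P_\lambda,\mathbb Q_{v_u})$. Jensen's inequality under $\mathbb K^x$ gives

$$\mathbb E\,e^{-\nu_u(X^1)/2}\le\mathbb E_{\mathbb P_\lambda}\Big(\frac{d\mathbb Q_{v_u}}{d\mathbb P_\lambda}\Big)^{1/2}=1-H_u^2\le e^{-H_u^2}.$$

Since $4/(1+\lambda)\ge2$, it follows that $\mathbb E\exp\{nH_u^2+{\rm pen}(u)-\Gamma(u)\}\le e^{-{\rm pen}(u)}$. Sum over $u$, and use (4) and $\Gamma(\widehat u_\lambda)\le\Gamma(u^\circ)$. This yields

$$\mathbb E\exp\{nH^2_{\widehat u_\lambda}+{\rm pen}(\widehat u_\lambda)-\Gamma(u^\circ)\}\le1 .$$

Another application of Jensen's inequality completes the proof. ∎

Take $u^\circ$ from Theorem 3(a) with $h=n^{-1/(2\beta+d)}$. Then ${\rm pen}(u^\circ)\le Ch^{-d}=Cn\epsilon_n^2$. Lemmas 5(a) and 7(b), with convexity of KL for the initial term, give ${\rm KL}(\mathbb P_\lambda,\mathbb Q_{v_{u^\circ}})\le C\epsilon_n^2$. Therefore

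$$\mathbb E\,H^2_{\widehat u_\lambda}\le C\epsilon_n^2,\qquad \mathbb E\,{\rm pen}(\widehat u_\lambda)\le Cn\epsilon_n^2 . \tag{9}$$

In the rest of the proof, condition on the data and write $v=v_{\widehat u_\lambda}$ and $H=H_{\widehat u_\lambda}$.

**Part (a).** The acceptance probability is $\frac12\mathbb E_{\mathbb Q}(2\mathcal Z(v)-1)_+$. It is at least $\frac12$ because $\mathbb E_{\mathbb Q}\mathcal Z(v)=1$. The law $\widehat{\mathbb P}$ of the accepted path thus satisfies

$$\frac{d\widehat{\mathbb P}}{d\mathbb Q}=\frac{(2\mathcal Z(v)-1)_+}{\mathbb E_{\mathbb Q}(2\mathcal Z(v)-1)_+}\le(2\mathcal Z(v)-1)_+ .$$

With $r=d\mathbb P/d\mathbb Q\ge0$, we obtain

$$d_{\rm TV}(\widehat{\mathbb P},\mathbb P)=\mathbb E_{\mathbb Q}\Big(\frac{d\widehat{\mathbb P}}{d\mathbb Q}-r\Big)_+\le\mathbb E_{\mathbb Q}(2\mathcal Z(v)-1-r)_+=2\,d_{\rm TV}(\mathbb Q_v,\mathbb P_1)\le2\sqrt2\,H .$$

Passing to endpoints and using Lemma 5(a) gives $d_{\rm TV}(p_0,\widehat p^{(1)})\le Cn^{-(\beta\wedge1)}+2\sqrt2H$. Since $n^{-(\beta\wedge1)}\le\epsilon_n$, (9) proves the claim.

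**Part (b).** In the same way, $d_{\rm TV}(p_0,\widehat p^{(0)})\le Cn^{-(\beta\wedge1)}+\sqrt2H$.

For the score error, take $M,V$ from Lemma 7 with $\mathbb P'=\mathbb P$, and put $L=d\mathbb Q_v/d\mathbb P$. The quadratic variation of $M$ is $2V$. So $e^{M/2-V/4}$ is the terminal value of an exponential supermartingale, and

$$\mathbb E_{\mathbb P}\big[\sqrt L\,e^{V/4}\big]\le\mathbb E_{\mathbb P}\,\rho_{\overline T}(Y_0)^{-1/2}\le1 .$$

Subtracting $\mathbb E_{\mathbb P}\sqrt L=1-H^2$ gives $\mathbb E_{\mathbb P}[\sqrt L\,V]\le4H^2$. Markov's inequality gives $\mathbb P(\sqrt L<\frac12)\le4\mathbb E_{\mathbb P}(1-\sqrt L)^2=8H^2$. Also

$$V\le8DF^2\Lambda+2\int\sigma_{\overline T-\tau}^{-2}|u_0-\bar u_0|^2\,d\tau .$$

Split according to whether $\sqrt L\ge\frac12$, and use Lemma 5(b):

$$\mathcal E(f_{\widehat u_0})=\mathbb E_{\mathbb P}V\le8H^2+64DF^2\Lambda H^2+C\Lambda n^{-8}.$$

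Since $F^2\Lambda\le C\log^2n$, (9) completes the proof. ∎

### C.2 Proof of Theorem 2

The first lemma is related to the variation distance bounds of Kabanov et al. (1986).

**Lemma 12 (Total variation by density levels).** *Let $\Omega_k=\{(x,t)\in\mathcal D:\rho_t(x)\ge2^{-k}\}$. For bounded $v$, $f=-x+v$ and any integer $m\ge0$,*

$$d_{\rm TV}(\mathbb P,\mathbb Q_v)\le\frac Cn+2^{-m}+4\sum_{k=0}^m2^{-k/2}\,\mathcal E_{\Omega_k}(f)^{1/2}.$$

*Proof.* Starting (2) from $p_{\overline T}$ instead of $\phi$ costs at most $C/n$, by Pinsker's inequality and Lemma 5(a). By Lemma 7(b), the remaining distance is

$$\mathbb E_{\mathbb P}(1-e^{M-V})_+\le\mathbb E_{\mathbb P}\min(1,|M|+V).$$

By Lemma 7(a), $1/\rho_{\overline T-\tau}(Y_\tau)$ is a positive $\mathbb P$-martingale with mean one. Doob's inequality shows that the path leaves $\Omega_k$ with probability at most $2^{-k}$.

Put $\Omega_{-1}=\emptyset$. Define $M_k,V_k$ like $M,V$, with the integrands restricted to $\Omega_k\setminus\Omega_{k-1}$. Both vanish almost surely unless the path visits this set, which has probability at most $2^{1-k}$. Moreover $\mathbb E_{\mathbb P}M_k^2=2\mathbb E_{\mathbb P}V_k\le2\mathcal E_{\Omega_k}(f)$. Cauchy–Schwarz gives

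$$\mathbb E_{\mathbb P}\big(|M_k|+\sqrt{V_k}\big)\le(2+\sqrt2)\,2^{-k/2}\,\mathcal E_{\Omega_k}(f)^{1/2}.$$

If the path stays in $\Omega_m$, then $\min(1,|M|+V)\le\sum_{k\le m}(|M_k|+\sqrt{V_k})$. The complementary event has probability at most $2^{-m}$. ∎

**Proposition 13 (Local oracle inequality).** *For $h$ and $a$ as in Theorem 3(b),*

$$\mathbb E\,\mathcal E_{\{\rho_t\ge a\}}(f_{\widetilde u})\le C\Big(\frac{h^{2\beta}}a+\frac{h^{-d}\log^2n}n\Big).$$

*Proof.* Take $A,A_0,u^*,\Phi,s^*$ from Theorem 3(b). Let $\mathsf P$ be the law of $\omega_1$, so that $\Lambda\,d\mathsf P=\sigma_t^{-2}p_t\,dx\,dt$. Then $\mathsf P(A_0)\le Cn^{-8}$, and by Lemma 5(b) the set $A_0$ contributes at most $C/n$ to the score error. It remains to treat $A$, and we may assume $\mathsf P(A)>0$.

Put $u_1(\omega)=\mathbb E[\bar\xi_1\mid\omega_1=\omega]$. Lemma 5(b) gives $\int|u_1-u_0|^2d\mathsf P\le Cn^{-8}$. Define

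$$\delta_i(u)=|\bar u(\omega_i)-\bar\xi_i|^2-|u_1(\omega_i)-\bar\xi_i|^2,\qquad L_A(u)=\sum_{i:\,\omega_i\in A}\delta_i(u),$$

$$\mathcal R(u)=\frac1{\mathsf P(A)}\int_A|\bar u-u_1|^2\,d\mathsf P .$$

Let $N$ and $N_0$ count the $\omega_i$ in $A$ and in $A_0$.

*Step 1: the data outside $A$ define a prior.* Let $\pi$ be the probability on $\mathcal U$ given by (6) with the sum restricted to $\omega_i\notin A$. Then

$$\Pi(u)=\frac{\pi(u)e^{-\eta L_A(u)}}\Xi,\qquad \Xi=\sum_u\pi(u)e^{-\eta L_A(u)} .$$

We have $\mathbb E[\delta_i\mid\omega_i]=|\bar u-u_1|^2(\omega_i)$, $\delta_i^2\le16DF^2|\bar u-u_1|^2(\omega_i)$ and $\eta|\delta_i|\le1$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$,

$$\mathbb E\big[e^{-\eta\delta_i(u)}\mid\omega_i\in A\big]\le1-\frac\eta2\mathcal R(u).$$

Condition on the set of indices with $\omega_i\in A$ and on all the other pairs $(\omega_i,\xi_i)$. This fixes $\pi$ and $N$. The remaining pairs are independent, each with its conditional law given $\omega_i\in A$. Hence

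$$\mathbb E\sum_u\pi(u)\exp\Big\{-\eta L_A(u)+\frac\eta2N\mathcal R(u)\Big\}\le1 .$$

The sum equals $\Xi\sum_u\Pi(u)e^{\eta N\mathcal R(u)/2}$. Taking logarithms and applying Jensen's inequality twice gives

$$\frac\eta2\,\mathbb E[N\mathcal R(\widetilde u)]\le-\mathbb E\log\Xi . \tag{10}$$

*Step 2: this prior charges networks that are accurate on $A$.* Each summand in (6), multiplied by $\eta$, lies in $[0,1]$. The clipped outputs of $u$ and $\Phi u$ agree outside $A\cup A_0$. Therefore

$$\pi(\Phi u)\ge\pi(u)\exp\big[-N_0-2s^*\{1+\log(40s(u)+40s^*)\}\big].$$

Comparison with one fixed network of size $D$ shows that $\pi(u)\le Ce^ne^{-{\rm pen}(u)}$. By (4), $\sum_u\pi(u)e^{s(u)/2}\le Ce^n$, and so $\sum_u\pi(u)s(u)\le Cn$.

The map $\Phi$ is injective and $L_A(\Phi u)=L_A(u^*)$ for every $u$. Thus $\Xi\ge e^{-\eta L_A(u^*)}\sum_u\pi(\Phi u)$. Jensen's inequality now yields

$$-\log\Xi\le\eta L_A(u^*)+N_0+Cs^*\log(n+s^*)\le\eta L_A(u^*)+N_0+Ch^{-d}. \tag{11}$$

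*Step 3: conclusion.* We have $\mathbb EL_A(u^*)=n\mathsf P(A)\mathcal R(u^*)$ and $\mathbb EN_0\le C$. By (10) and (11),

$$\mathbb E[N\mathcal R(\widetilde u)]\le2n\,\mathsf P(A)\mathcal R(u^*)+CF^2h^{-d}.$$

Chebyshev's inequality gives $\Pr\{N<n\mathsf P(A)/2\}\le4/\{n\mathsf P(A)\}$, and always $\mathcal R\le4DF^2$. Hence

$$\mathsf P(A)\,\mathbb E\mathcal R(\widetilde u)\le4\,\mathsf P(A)\mathcal R(u^*)+\frac{CF^2h^{-d}}n .$$

Multiply by $\Lambda$, replace $u_1$ by $u_0$ using the triangle inequality, and insert the error bound for $u^*$ from Theorem 3(b). ∎

*Proof of Theorem 2.* Put $n'=n/\log^2n$, $\alpha=\beta/(2\beta+d)$ and $\epsilon=(n')^{-\alpha}$. Let $m$ be the largest integer with $2^{-m}\ge\epsilon$. For $0\le k\le m$, take

$$a=2^{-k},\qquad h=(a/n')^{1/(2\beta+d)} .$$

Then $a\ge\epsilon\ge n^{-1/2}$ and $h^\beta/a=a^{\alpha-1}\epsilon\le\epsilon^\alpha\to0$. Also $n^{-2}\le h\le n^{-1/(4\beta+2d)}$ for large $n$. So Proposition 13 applies. Its two terms are equal, and

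$$\mathbb E\,\mathcal E_{\Omega_k}(f_{\widetilde u})\le C\,2^{k(1-2\alpha)}\epsilon^2 .$$

Lemmas 5(a) and 12 give

$$\mathbb E\,d_{\rm TV}(p_0,\widetilde p)\le Cn^{-(\beta\wedge1)}+2\epsilon+C\epsilon\sum_{k\ge0}2^{-k\alpha}\le C\epsilon .\qquad∎$$

### C.3 Proof of Proposition 4

Fix a smooth probability density $\psi$ with compact support in $(0,1)^d$, and put $h=(4n)^{-1/(\beta+d)}$. Choose $2m\asymp h^{-d}$ disjoint cubes of side $h$ in $[-1,0]^d$, with lower corners $y_{i,0},y_{i,1}$ for $i\le m$. For $\theta\in\{0,1\}^m$ and $y=(x_1,\dots,x_d)$, define on $\mathcal X$

$$p^\theta(x)=2^{d-D}\Big\{(1-mh^{\beta+d})\psi(y)+h^\beta\sum_{i=1}^m\psi\Big(\frac{y-y_{i,\theta_i}}h\Big)\Big\}.$$

These densities satisfy (S) once $K$ is large enough. Moreover

$$H^2(p^\theta,p^{\theta'})=d_{\rm TV}(p^\theta,p^{\theta'})=\frac{\|\theta-\theta'\|_1}{4n}.$$

For neighboring $\theta,\theta'$, the laws of the sample are within $1/4$ in total variation. Assouad's argument gives $\max_\theta\mathbb E_\theta\|\widehat\theta-\theta\|_1\ge3m/8$ for every estimator $\widehat\theta$.

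Given a density estimator $\widehat p$, let $\widehat\theta$ index the nearest $p^\theta$ in Hellinger distance. Since $\sqrt z\ge z/\sqrt m$ on $[0,m]$,

$$\max_\theta\mathbb E_\theta H(p^\theta,\widehat p)\ge c\sqrt{m/n}\ge c\,n^{-\beta/(2\beta+2d)}. \tag{12}$$

Now let $\widehat f$ be any score estimator. Put $u=\sigma_t(\widehat f+x)$, and let $\widehat p$ be the output density of (2) with $v=v_u$. Lemma 5(b) gives $\mathcal E(f_u)\le2\mathcal E(\widehat f)+C\Lambda n^{-8}$. By Lemmas 5(a) and 7(b),

$$H(p_0,\widehat p)\le H(p_0,p_{\underline T})+H(\mathbb P,\mathbb Q_{v_u})\le Cn^{-(\beta\wedge1)/2}+\mathcal E(\widehat f)^{1/2}.$$

Because $\beta\wedge1>\beta/(\beta+d)$, the first term is negligible compared with (12), and the claim follows. ∎
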